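# Efficiency curves of the Gibbs zig-zag sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gibbs zig-zag sampler moves one block of parameters by a zig-zag process and updates the other block at rate $\eta$. Experiments have suggested that its autocorrelation time decreases with $\eta$ and then levels off. We determine which curves are possible, up to a constant factor and uniform approximation on compact sets of rates. For reversible updates, a positive function $F$ is a worst-case autocorrelation time if and only if $\eta/F(\eta)$ is concave in $\eta^2$. Exact Gibbs updates on smooth planar targets produce every such curve, simultaneously for the autocorrelation time, the relaxation time and the inverse spectral gap. With non-reversible updates and state-dependent refreshment, every positive continuous curve occurs. We deduce the exact minimax rule for choosing, from a given interval, the share of computing time spent on reversible updates.

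## 1 Introduction

Samplers built from piecewise deterministic Markov processes (PDMPs), such as the zig-zag process (Bierkens et al., 2019), are non-reversible and remain exact when the data are sub-sampled. They require gradient bounds, which are often unavailable for the hyperparameters of a hierarchical model. The Gibbs zig-zag (GZZ) sampler of Sachs et al. (2023) avoids this difficulty by updating the hyperparameters with a Markov kernel at the times of a Poisson process. The rate $\eta$ of that process is a new tuning parameter.

Sachs et al. give conditions for ergodicity at fixed $\eta$ and study the effect of $\eta$ numerically. In both of their models, the integrated autocorrelation time of the slowest component falls like $1/\eta$ and then becomes flat. On this basis they suggest spending about a fifth of the computing time on hyperparameter updates. They also ask for spectral estimates that depend on $\eta$.

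Monotonicity is what reversible theory predicts. Adding reversible moves to a reversible sampler cannot increase an asymptotic variance (Peskun, 1973), and the large deviation rate of parallel tempering increases with the swapping rate (Dupuis et al., 2012; Lu and Vanden-Eijnden, 2019). For PDMPs, most is known about a different parameter, the velocity refreshment rate. There are variance orderings (Andrieu and Livingstone, 2021), hypocoercive upper bounds (Andrieu et al., 2021; Lu and Wang, 2022) and lower bounds for Gaussian targets (Lu and Luo, 2026). Eberle and Lörler (2026) bound the relaxation time of Langevin dynamics from below in terms of the friction. To our knowledge, the set of all possible efficiency curves has not been determined for any of these samplers.

In this article we determine it for the GZZ sampler, up to a constant factor and approximation on compact sets of rates. When the hyperparameter kernel is reversible, the worst-case autocorrelation time obeys one concavity condition and no other. It can have any number of local minima, of any depth, even for a planar target with exact Gibbs updates. When the kernel may be non-reversible and the refreshment rate may depend on the state, no condition survives. These results show exactly how much a fixed share of computing time can lose, and they identify the best randomized share.

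Several of our tools are classical. Representing a transport coefficient through its analyticity in a parameter goes back to the theory of composites (Golden and Papanicolaou, 1983). Duncan et al. (2016) give a related spectral formula for the variance of non-reversible Langevin samplers. Realizing a prescribed function by connecting simple elements in series is the idea behind the network synthesis of Foster (1924) and laminate constructions for composites (Milton, 2002). Our limit theorem combines correctors from homogenization with an auxiliary functional modelled on that of Dolbeault et al. (2015). The main work is to build the elements from GZZ dynamics and to prove that they govern the whole semigroup.

Section 2 reviews the sampler. Section 3 states the classification, Section 4 applies it to tuning, and Section 5 discusses its limits. Appendix A states the underlying limit theorem, and Appendix B contains the proofs.

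## 2 The Gibbs zig-zag sampler

Let $\pi(d\xi\,d\alpha)\propto e^{-U(\xi,\alpha)}d\xi\,d\alpha$, with parameter $\xi\in\mathbb R^p$ and hyperparameter $\alpha$. The parameter moves with velocity $\theta\in\{-1,1\}^p$, and $\theta_i$ changes sign at rate
$$\lambda_i=(\theta_i\partial_{\xi_i}U)^++\gamma_i(\xi,\alpha),$$
where $\gamma_i\ge0$ is the refreshment rate. At rate $\eta$, the hyperparameter is updated by a kernel $\mathcal Q$ that preserves $\pi(d\alpha\mid\xi)$. The generator is
$$\mathcal L_\eta=\mathcal L_{\rm ZZ}+\eta(\mathcal Q-I).$$
Both parts preserve $\tilde\pi$, the product of $\pi$ and the uniform law of $\theta$. We call the updates *reversible* if $\mathcal Q$ is reversible for each $\pi(d\alpha\mid\xi)$. This includes exact Gibbs and Metropolis–Hastings updates. The stationary bounce rate $\Lambda=\sum_i\tilde\pi(\lambda_i)$ does not depend on $\eta$.

Let $\mathcal P_t$ be the semigroup on the space $L^2_0(\tilde\pi)$ of centred functions. Let $\hat\varphi_t$ be the average of a non-constant $\varphi\in L^2(\tilde\pi)$ over a stationary run of length $t$. The integrated autocorrelation time of $\varphi$ is
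$$\tau_\varphi(\eta)=\lim_{t\to\infty}\frac{t\operatorname{var}(\hat\varphi_t)}{2\operatorname{var}_{\tilde\pi}(\varphi)}.$$
We consider four measures of efficiency:
$$\tau_{\rm comp}=\max_i\tau_{\xi_i},\qquad \tau_{\max}=\sup_\varphi\tau_\varphi,$$
$$t_{\rm rel}=\inf\{t:\|\mathcal P_t\|\le e^{-1}\},\qquad {\rm gap}=-\lim_{t\to\infty}t^{-1}\log\|\mathcal P_t\|.$$
The first is the diagnostic used by Sachs et al. If $t_{\rm rel}<\infty$, then $\tau_\varphi=\int_0^\infty\langle\varphi,\mathcal P_t\varphi\rangle\,dt$ for every centred $\varphi$ of norm one.

## 3 Dependence on the update rate

### 3.1 Constraints for reversible updates

Let $\mathcal R$ be the class of functions
$$F(\eta)=\int_{[0,\infty]}\frac{\eta(1+\omega^2)}{\eta^2+\omega^2}\,\mu(d\omega),\qquad \eta>0,\tag{1}$$
where $\mu$ is a finite non-zero measure and the integrand equals $\eta$ at $\omega=\infty$. These are the positive-real functions of circuit theory.

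Let $\mathcal C$ be the class of functions $F:(0,\infty)\to(0,\infty)$ for which $\eta/F(\eta)$ is a concave function of $\eta^2$.

**Theorem 1.** *Suppose that the updates are reversible.*

1. *If $\tau_\varphi(\eta)$ exists and is finite for all $\eta$, then $\tau_\varphi\in\mathcal R$ or $\tau_\varphi\equiv0$.*
2. *The supremum of any family of such curves lies in $\mathcal C$, unless it is identically $0$ or identically $\infty$. This applies to $\tau_{\rm comp}$ and $\tau_{\max}$.*
3. *If $t_{\rm rel}$ is finite at one rate, then there is $F\in\mathcal C$ with $F/2\le t_{\rm rel}\le50F$ at all rates.*

The proof uses only that $\mathcal L_{\rm ZZ}$ generates a contraction semigroup. It therefore also covers sub-sampling and other PDMPs.

A positive concave function $\psi$ on $(0,\infty)$ is non-decreasing, and $\psi(x)/x$ is non-increasing. Hence every $F\in\mathcal C$ satisfies
$$F(\eta)\le F(\eta')\max(\eta/\eta',\eta'/\eta).\tag{2}$$
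Conversely, if a positive function $G$ satisfies (2), then
$$F(\eta)=\sup_{\omega>0}\frac{2\eta\omega\,G(\omega)}{\eta^2+\omega^2}$$
lies in $\mathcal C$, and $G\le F\le2G$. Up to a factor of two, $\mathcal C$ thus contains every curve whose log-log plot has slopes in $[-1,1]$.

### 3.2 Examples with exact Gibbs updates

Fix a compact set $W\subset(0,\infty)$ and $\varepsilon>0$. We write $\tau\approx MF$ if
$$\left|\frac{\tau(\eta)}{MF(\eta)}-1\right|\le\varepsilon\qquad\text{for all }\eta\in W.$$

By a *planar Gibbs model* we mean a GZZ sampler on $(\xi,\alpha)\in\mathbb R^2$ with exact Gibbs updates, a constant positive refreshment rate, and a smooth potential
$$U(\xi,\alpha)=\frac{\xi^2}{2s^2}+b(\xi,\alpha)+\frac{\alpha^2}{2},$$
where $b$ and $\partial_\xi b$ are bounded. Sachs et al. single out this type of decomposition in their treatment of geometric ergodicity.

**Theorem 2.** *Given $F$, $W$ and $\varepsilon$, the following hold for all sufficiently large $M$.*

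1. *If $F\in\mathcal R$, some planar Gibbs model has $\tau_\xi\approx MF$.*
2. *If $F\in\mathcal C$, some planar Gibbs model has*
$$\tau_{\max}\approx MF,\qquad t_{\rm rel}\approx MF,\qquad 1/{\rm gap}\approx MF.$$
3. *If $F\in\mathcal C$, some finite product of planar Gibbs models, with joint exact updates, has $\tau_{\rm comp}\approx MF$.*

*In each case the model can be chosen with $\Lambda\le\varepsilon$.*

Both classes are closed under positive scalar multiples and under pointwise limits that are positive and finite. Theorems 1 and 2 therefore identify the possible shapes of $\tau_\xi$, $\tau_{\rm comp}$ and $\tau_{\max}$ exactly. They identify those of $t_{\rm rel}$ up to a universal factor.

We now give the construction. Let $\phi$ be the standard normal density. Let $k$ be a smooth even probability density with variance one and support $[-R,R]$, non-increasing on $[0,R]$. Fix $x_1<\dots<x_d$ and positive numbers $\ell_j,\omega_j$. For a large real number $n$, put
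$$s=n^3,\qquad w=n^{-2},\qquad\gamma=n^{-1},\qquad I_j=[sx_j,\;sx_j+\ell_jn].$$
Let $\chi_j:\mathbb R\to[0,1]$ be smooth, equal to one on $I_j$, and zero at distance one or more from $I_j$. We require $|\chi_j'|\le2$, and that $\chi_j$ has integral $1/2$ over each of the two unit intervals adjacent to $I_j$. The target is given by $\xi\sim N(0,s^2)$ and the conditional density
$$q(\alpha\mid\xi)=(1-w)\,k\{\alpha-m(\xi)\}+w\,\phi(\alpha),\qquad m(\xi)=2n+n\sum_j\omega_j\int_{-\infty}^\xi\chi_j.\tag{3}$$
Since $m$ and $m'$ are bounded and $k$ has compact support, this is a planar Gibbs model.

Informally, the sampler can cross $I_j$ in two ways. The first mixture component confines $\xi$ to a short interval, which moves at each update. This gives diffusivity $\eta/(n\omega_j)^2$. The second component is rare, but it lets $\xi$ travel freely until the next update. This gives diffusivity $w/\eta$. The difficulty of crossing $I_j$ is its length divided by the total diffusivity, which is $n^3$ times
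$$z_j(\eta)=\frac{\ell_j\omega_j^2\,\eta}{\eta^2+\omega_j^2}.\tag{4}$$
These are the atoms of (1). The observable $\xi$ sees a weighted sum of them. When the $x_j$ are far apart, the slowest observable sees a weighted maximum. Proposition 6 makes this precise.

### 3.3 Non-reversible updates

The GZZ framework requires only that $\mathcal Q$ be invariant. At that level of generality, the shape of the curve is unconstrained.

**Theorem 3.** *Let $F:(0,\infty)\to(0,\infty)$ be continuous. Given $W$ and $\varepsilon$, for all sufficiently large $M$ there is a GZZ sampler with $p=1$ and $\Lambda\le\varepsilon$ for which each of $\tau_\xi$, $\tau_{\max}$, $t_{\rm rel}$ and $1/{\rm gap}$ is $\approx MF$.*

*Under its target, $\xi$ is Gaussian and independent of a two-dimensional hyperparameter. Its kernel $\mathcal Q$ is non-reversible, and its refreshment rate is a function of $(\xi,\alpha)$ bounded between positive constants.*

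Here the updates move a periodic pattern of refreshment at speed $\eta\kappa$, where $\kappa$ is a slowly changing hyperparameter. When $\eta\kappa$ is close to one, the particle keeps pace with the pattern and travels far without turning. Efficiency at rate $\eta$ is then determined by the density of $\kappa$ at $1/\eta$, which we are free to choose.

## 4 Choice of the update rate

Suppose that a bounce costs $c_{\rm ZZ}>0$ and a hyperparameter update costs $c_{\rm G}>0$. The share of computing time spent on updates is
$$r=\frac{c_{\rm G}\eta}{c_{\rm ZZ}\Lambda+c_{\rm G}\eta}.$$
The effective sample size of the slowest component per unit cost is proportional to
$${\rm eff}(r)=\frac{1-r}{\tau_{\rm comp}\{\eta(r)\}}.$$

Fix $0<r_0<r_1<1$. A *rule* is a probability measure $\nu$ on $[r_0,r_1]$ from which the share is drawn. Its guarantee is
$$\mathcal G(\nu)=\inf\frac{\int{\rm eff}\,d\nu}{\max_{[r_0,r_1]}{\rm eff}}.$$
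The infimum is over all GZZ samplers with reversible updates for which $\Lambda$ and $\tau_{\rm comp}$ exist and are positive and finite. Define
$$\Gamma(r,r')=\begin{cases}r/r',&r\le r',\\[1mm] \dfrac{r'(1-r)^2}{r(1-r')^2},&r\ge r'.\end{cases}$$

**Theorem 4.** *Every rule satisfies $\mathcal G(\nu)=\min_{r'\in[r_0,r_1]}\int\Gamma(r,r')\,\nu(dr)$. Moreover,*
$$\max_\nu\mathcal G(\nu)=\frac{2}{2+r_1-r_0+\log(r_1/r_0)},$$
*and the maximum is attained by normalizing the measure*
$$\nu_0(dr)=(2+1/r)\,dr+(1+r_0)\,\delta_{r_0}+(1-r_1)\,\delta_{r_1}.$$
*If non-reversible updates are admitted, every rule has guarantee zero.*

If $\tau_{\rm comp}$ were non-increasing, a share $r$ above the optimum would retain at least the fraction $1-r$ of the optimal efficiency. This is the reasoning in Section 4.3 of Sachs et al. Without monotonicity, Theorem 4 shows that no fixed share guarantees more than $(r_0/r_1)^{1/2}$.

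For example, on $[0.001,0.5]$ the share $0.2$ guarantees about $0.3\%$ of the optimal efficiency. No fixed share guarantees more than $4.5\%$. The optimal randomized rule guarantees about $23\%$ in expectation.

## 5 Discussion

Our examples are designed for the purpose, and they do not conflict with the experiments of Sachs et al. They show that a proof of monotonicity, even up to a universal constant, needs more than smoothness, exact updates, a bounded coupling $b$ and exponential convergence. Log-concavity is a natural candidate for the missing assumption.

Two further questions remain open. We classify the shapes of curves, with a large factor $M$, and do not determine the smallest $M$ for a given shape. For the inverse spectral gap with reversible updates, we show that every curve in $\mathcal C$ occurs, but we do not claim that these are the only ones.

## Appendix A. A limit theorem for the slow modes

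### A.1 Additional notation

Let $p=1$ and $\pi=\bar\pi(\xi)q(\alpha\mid\xi)$, where $\bar\pi$ is the $N(0,s^2)$ density. Write $x=\xi/s$ and use a prime for $\partial_\xi$. We assume that $q'/q$ and $\gamma$ are bounded.

Let $\Pi$ denote conditional expectation given $(\xi,\theta)$, and let $\Pi^\perp=I-\Pi$. Let $\Pi_0$ denote conditional expectation given $\xi$. The operator $J$ replaces $\theta$ by $-\theta$.

Every function can be written as $f=u+\theta v$, with $u$ and $v$ functions of $(\xi,\alpha)$. With $\rho=|U'|+2\gamma$, the generator is
$$\mathcal Lf=\pi^{-1}(\pi v)'+\theta(u'-\rho v)+\eta(\mathcal Q-I)f.\tag{5}$$
Define the energy and its dual norm by
$$\mathcal E(f)=\langle v,\rho v\rangle+\eta\langle f,(I-\mathcal Q)f\rangle,\qquad \|e\|_*=\sup\{\langle e,f\rangle:f\in L^2,\ \mathcal E(f)\le1\}.$$
Both are invariant under $J$. By the Cauchy–Schwarz inequality,
$$\|\theta\rho v\|_*^2\le\langle v,\rho v\rangle.\tag{6}$$

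Let $\mathcal H=\{f: f,\ f',\ \xi f\in L^2(\tilde\pi)\}$. We check that $\mathcal H$ is a core. If $U'$ were bounded, multiplication by $\pi^{1/2}$ would turn $\mathcal L$ into a bounded perturbation of $\theta\partial_\xi$, so its domain would be $\{f:f,f'\in L^2\}$. Since $\xi$ has unit speed, we can modify $\bar\pi$ far away to make $U'$ bounded, without changing the evolution up to a given time of a function compactly supported in $\xi$. The members of $\mathcal H$ with compact support in $\xi$ therefore form a dense invariant subspace of the domain, and hence a core. A cutoff argument extends (5) to all of $\mathcal H$.

The same reasoning applies to $J\mathcal L_{\rm ZZ}J+\eta(\mathcal Q^*-I)$, which integration by parts identifies as $\mathcal L^*$. On the core, $\mathcal E(f)=-\langle f,\mathcal Lf\rangle$. As $\mathcal E$ is lower semicontinuous, it follows that
$$\int_0^\infty\mathcal E(\mathcal P_tf)\,dt\le\tfrac12\|f\|^2,\qquad \int_0^\infty\mathcal E(\mathcal P_t^*f)\,dt\le\tfrac12\|f\|^2.\tag{7}$$

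Regard $H=L^2_0(\phi)$ as the space of centred functions of $x$. For $h\in H$, let
$$Sh(\xi)=\bar\pi(\xi)^{-1}\int_\xi^\infty h\,\bar\pi.$$
The normalized Hermite polynomials satisfy $S\psi_i=s\,i^{-1/2}\psi_{i-1}$ for $i\ge1$. Together with $(Sh)'=xSh/s-h$, this gives $Sh\in\mathcal H$ and
$$\|Sh\|^2=s^2\sum_{i\ge1}\frac{\langle h,\psi_i\rangle^2}{i},\qquad\|xSh\|\le2s\|h\|.\tag{8}$$
By (5),
$$e_h:=\mathcal L(\theta Sh)+h=(q'/q)Sh-\theta\rho Sh.\tag{9}$$

### A.2 Convergence of the semigroup

Let $T\ne0$ be a compact, non-negative, self-adjoint operator on $H$. We extend it by zero to $L^2_0(\tilde\pi)$, and set $e^{-t/T}=0$ on its kernel.

**Proposition 5.** *Consider a sequence of samplers as in Section A.1 and numbers $M\to\infty$. Suppose that the following hold for a fixed $T$ and a constant $C$.*

- *(a) $s=o(M)$, and $\|f-\Pi_0f\|^2\le o(M)\,\mathcal E(f)$ uniformly in $f$.*
- *(b) $\|e_h\|_*^2\le M\{C\langle h,Th\rangle+o(1)\|h\|^2\}$ uniformly in $h\in H$.*
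- *(c) For each eigenvector $h$ of $T$ with positive eigenvalue, there are $f\in\mathcal H$ with $\|f/M-Th\|\to0$ and $\|\mathcal Lf+h\|_*^2=o(M)$. Such functions also exist for $\mathcal L^*$.*

*Then $\|\mathcal P_{Mt}-e^{-t/T}\|\to0$ for each $t>0$. Moreover, $\tau_\xi/M\to\langle x,Tx\rangle$, and each of $\tau_{\max}/M$, $t_{\rm rel}/M$ and $1/(M\,{\rm gap})$ tends to $\|T\|$.*

Let $\iota_j\in H$ be the centred indicator of $\{x>x_j\}$.

**Proposition 6.** *Let $n\to\infty$ in model (3), with rates $\eta_n\to\eta\in(0,\infty)$. Then (a)–(c) hold with $M=n^6$ and*
$$Th=\sum_{j=1}^d\frac{z_j(\eta)}{\phi(x_j)}\langle h,\iota_j\rangle\,\iota_j.$$

## Appendix B. Proofs

### B.1 Proof of Theorem 1

By reversibility, $I-\mathcal Q$ is bounded, self-adjoint and non-negative. Hence $\mathcal L_\eta$ generates a contraction semigroup on complex $L^2_0(\tilde\pi)$ whenever $\operatorname{Re}\eta>0$. For $\operatorname{Re}z>0$ and a unit vector $f$, put
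$$G_{z,f}(\eta)=\operatorname{Re}\langle f,(z-\mathcal L_\eta)^{-1}f\rangle.$$
This function is harmonic in the half-plane $\operatorname{Re}\eta>0$. Dissipativity gives
$$G_{z,f}(\eta)\ge\operatorname{Re}z\,\|(z-\mathcal L_\eta)^{-1}f\|^2>0.\tag{10}$$
Herglotz's theorem states that a positive harmonic function on this half-plane is the sum of a non-negative multiple of $\operatorname{Re}\eta$ and the Poisson integral of a positive measure (Axler et al., 2001, Chapter 7). Restricting to real $\eta$ gives $G_{z,f}\in\mathcal R$.

*Part 1.* Let $\varphi$ be real and centred, with norm one. As $z\downarrow0$,
$$G_{z,\varphi}(\eta)=\frac{z^2}{2}\int_0^\infty e^{-zt}\,t^2\operatorname{var}(\hat\varphi_t)\,dt\longrightarrow\tau_\varphi(\eta).$$
The representing measures in (1) have masses $G_{z,\varphi}(1)$, which remain bounded. A subsequence converges weakly on the compact space $[0,\infty]$, and its limit represents $\tau_\varphi$.

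*Part 2.* For $F$ as in (1), the Cauchy–Schwarz inequality gives
$$\frac{\eta}{F(\eta)}=\min\left\{\int g(\omega)^2\,\frac{\eta^2+\omega^2}{1+\omega^2}\,\mu(d\omega):\int g\,d\mu=1\right\}.$$
This is a minimum of affine functions of $\eta^2$, so $\mathcal R\subset\mathcal C$. By (2), a supremum of members of $\mathcal C$ is either finite everywhere or infinite everywhere. In the first case it lies in $\mathcal C$, because an infimum of concave functions is concave.

*Part 3.* Let $F=\sup_{z,f}G_{z,f}$. Then
$$F\le\int_0^\infty\|\mathcal P_t\|\,dt\le\frac{t_{\rm rel}}{1-e^{-1}}\le2t_{\rm rel}.$$
So $F$ is finite at one rate, and therefore $F\in\mathcal C$.

For the other bound we use a standard Plancherel argument for the Gearhart–Prüss theorem (Prüss, 1984). By (10), $\|(z-\mathcal L_\eta)^{-1}\|^2\le Ft$ on the line $\operatorname{Re}z=1/t$. The Laplace transform of $u\mathcal P_uf$ is $(z-\mathcal L_\eta)^{-2}f$. For a unit vector $f$, Plancherel's theorem therefore gives
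$$\int_0^\infty u^2e^{-2u/t}\|\mathcal P_uf\|^2du\le Ft\int_0^\infty e^{-2u/t}\|\mathcal P_uf\|^2du\le\frac{Ft^2}{2}.$$
The left side is at least $t^3\|\mathcal P_tf\|^2(1-5e^{-2})/4\ge0.08\,t^3\|\mathcal P_tf\|^2$. At $t=50F$ we obtain $\|\mathcal P_t\|^2\le1/8<e^{-2}$. ∎

### B.2 Proof of Proposition 5

*Step 1: eigenvectors.* Let $Th=\tau h$ with $\tau>0$, and take $f$ from (c). Put $e=\mathcal Lf+h$ and $\delta=f/(M\tau)-h$, so that $\|\delta\|\to0$. Duhamel's formula gives
$$\mathcal P_tf-e^{-t/(M\tau)}f=\int_0^te^{-(t-u)/(M\tau)}\,\mathcal P_u(\delta+e)\,du.$$
The term involving $\delta$ has norm at most $M\tau\|\delta\|$. For a unit vector $g$, we have $|\langle\mathcal P_ue,g\rangle|\le\|e\|_*\,\mathcal E(\mathcal P_u^*g)^{1/2}$. By (7), the term involving $e$ therefore has norm at most $\|e\|_*(M\tau)^{1/2}/2$. Both bounds are $o(M)$, so
$$\sup_{t\ge0}\|\mathcal P_{Mt}h-e^{-t/\tau}h\|\to0.\tag{11}$$
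The same holds for $\mathcal P^*$.

*Step 2: the remaining directions.* Fix $\epsilon>0$. Let $V$ be the finite-dimensional span of the eigenvectors of $T$ with eigenvalue greater than $\epsilon$. Let $g\perp V$ be a centred unit vector in the domain of $\mathcal L$. Write
$$g_t=\mathcal P_tg=u_t+\theta v_t,\qquad h_t=\Pi_0g_t.$$
By (11) for $\mathcal P^*$, the projection of $g_t$ on $V$ is $o(1)$, uniformly in $g$ and $t$. Hence (b) gives $\|e_{h_t}\|_*^2\le M\{C\epsilon+o(1)\}$.

Consider $X(t)=\langle g_t,\theta Sh_t\rangle$. By (8), $|X|\le s$. Equation (5) gives $S\Pi_0\mathcal L(u+\theta v)=-\Pi v$ on the core, and hence on the domain. Also $\mathcal L^*(\theta Sh)=h-Je_h$. Therefore
$$\begin{aligned}\frac{dX}{dt}&=\|h_t\|^2-\langle g_t,Je_{h_t}\rangle-\|\Pi v_t\|^2\\&\ge\|g_t\|^2-2\|g_t-h_t\|^2-\|e_{h_t}\|_*\,\mathcal E(g_t)^{1/2}.\end{aligned}$$
Integrate over $[0,Mt]$. Using (a), (7) and the monotonicity of $\|g_t\|$, we find
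$$Mt\,\|g_{Mt}\|^2\le2s+o(M)+M\,t^{1/2}\{C\epsilon+o(1)\}^{1/2}.$$
The domain has dense intersection with any closed subspace of finite codimension. It follows that
$$\limsup\big\|\mathcal P_{Mt}|_{V^\perp}\big\|^2\le(C\epsilon/t)^{1/2}.$$
On $V^\perp$, the operator $e^{-t/T}$ has norm at most $e^{-t/\epsilon}$. Combining these bounds with (11) and letting $\epsilon\downarrow0$ proves convergence in operator norm.

*Step 3: consequences.* We have $\|\mathcal P_{Mt}\|\to e^{-t/\|T\|}$, which gives the limit of $t_{\rm rel}/M$. Eventually $\|\mathcal P_{Mt}\|\le c^{\lfloor t\rfloor}$ for a fixed $c<1$. Dominated convergence then gives
$$\Big\|M^{-1}\int_0^\infty\mathcal P_t\,dt-T\Big\|\to0,$$
and the limits of $\tau_\xi/M$ and $\tau_{\max}/M$ follow.

Finally, $e^{-1/\|T\|}$ is an isolated eigenvalue of the self-adjoint operator $e^{-1/T}$. The Riesz projection of $\mathcal P_M$ for any small circle around it is eventually non-zero. Together with the limit of $\|\mathcal P_M\|$, this shows that the spectral radius $e^{-M\,{\rm gap}}$ of $\mathcal P_M$ tends to $e^{-1/\|T\|}$. ∎

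### B.3 Proof of Proposition 6

We write $\eta$ for $\eta_n$. Constants do not depend on $n$, which is taken large. Here $\mathcal Q=\Pi$ and $\rho\ge2/n$, so
$$\|f-\Pi_0f\|^2\le Cn\,\mathcal E(f),\qquad\|\Pi^\perp f\|_*^2\le C\|f\|^2,\qquad\|\theta v\|_*^2\le n\|v\|^2.\tag{12}$$
The first inequality and $s=n^3$ give (a).

Let $I_j^+$ and $I_j^-$ be the intervals obtained by lengthening and shortening $I_j$ by one at each end. On $I_j^+$,
$$\bar\pi=n^{-3}\phi(x_j)\{1+O(n^{-2})\},$$
so this interval has probability $O(n^{-2})$. The derivative $q'$ vanishes outside these intervals. A non-negative function with bounded second derivative satisfies $(k')^2\le Ck$. Consequently
$$|q'|\le Cn\sqrt q\;1_{\{|\alpha-m(\xi)|\le R\}},\qquad\int\frac{(q')^2}{q}\,d\alpha\le Cn^2,\qquad\int|q'|\,d\alpha\le Cn.\tag{13}$$

*Step 1: condition (b).* On $I_j^+$, the Cauchy–Schwarz inequality gives
$$\bar\pi Sh=\langle h,\iota_j\rangle+O(\|h\|/n).$$
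Since $\rho\le|x|/s+2/n+|q'|/q$, equations (8) and (13) yield $\langle Sh,\rho Sh\rangle\le Cn^5\|h\|^2$.

Put $B_j=\chi_jq'/\pi$. Then $\Pi B_j=0$ and $\|B_j\|^2\le Cn^6$. On $I_j^+$,
$$(q'/q)Sh-\langle h,\iota_j\rangle B_j=(q'/\pi)\,\big(\bar\pi Sh-\chi_j\langle h,\iota_j\rangle\big).$$
The last factor is $O(\|h\|/n)$ on $I_j$ and $O(\|h\|)$ on the two adjacent unit intervals. This function therefore has squared norm at most $Cn^5\|h\|^2$, and it is annihilated by $\Pi$. From (6), (9) and (12),
$$\Big\|e_h-\sum_j\langle h,\iota_j\rangle B_j\Big\|_*^2\le Cn^5\|h\|^2.\tag{14}$$
As $\sum_j\langle h,\iota_j\rangle^2\le C\langle h,Th\rangle$, condition (b) follows.

*Step 2: the correctors.* We will construct $\Psi_j\in\mathcal H$ with
$$\|\mathcal L\Psi_j+B_j\|_*^2\le Cn^5,\qquad\Big\|\frac{\Psi_j}{M}-\frac{z_j(\eta)}{\phi(x_j)}1_{\{x>x_j\}}\Big\|\le\frac Cn.\tag{15}$$
Given these, (14) shows that $f=\theta Sh+\sum_j\langle h,\iota_j\rangle\Psi_j$, after centring, satisfies (c). The function $Jf$ does the same for $\mathcal L^*=J\mathcal LJ$.

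Drop the index $j$ from $I_j,\chi_j,\ell_j,\omega_j$ and $B_j$, and set
$$\xi_0=sx_j,\qquad\bar\pi_0=\bar\pi(\xi_0),\qquad y=\alpha-m(\xi),\qquad\beta=\frac{\omega^2}{\eta^2+\omega^2},\qquad E=\frac{\eta\beta}{w\bar\pi_0}.$$
Then $E=O(n^5)$, and the choice of $\beta$ gives
$$\frac{\eta E}{n\omega}=\frac{(1-\beta)n\omega}{\bar\pi_0}.\tag{16}$$
Let $K(y)=\int_y^\infty tk(t)\,dt$. The assumptions on $k$ imply $0\le K\le R^2k$ and $\int K=1$. Write $[t]=\min\{\max(t,0),\ell n\}$ and define
$$\hat q=(1-\beta)K(y)+\beta\phi(\alpha),\qquad v=\frac{\chi\,(\hat q-q)}{\pi},\qquad u_0=E\,[\xi-\xi_0],$$
$$u=\begin{cases}u_0(\xi),&\alpha<n,\\ E\,\big[\{\alpha-m(\xi_0)\}/(n\omega)\big],&\alpha\ge n.\end{cases}$$
The function $\Psi=u+\theta v$ is bounded and Lipschitz in $\xi$, uniformly in $\alpha$, so it lies in $\mathcal H$. Since $\hat q$ is a probability density in $\alpha$, we have $\Pi v=0$. Equation (5) now gives
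$$\mathcal L\Psi+B=\Pi^\perp e_0+\theta\,(\Pi^\perp e_1+\Pi u'-\rho v),\tag{17}$$
where
$$e_0=\frac{\chi\hat q'+\chi'(\hat q-q)}{\pi}-\eta(u-u_0),\qquad e_1=u'-\eta v,$$
$$\hat q'=(1-\beta)\,m'\,y\,k(y),\qquad u'=E\,1_I(\xi)\,1_{\{\alpha<n\}}.$$

*Step 3: preliminary bounds.* Write $|f|_\xi^2=\int f^2q\,d\alpha$. Call $f$ *small* if $|f|_\xi$ is $O(n^3)$ on $I^-$, $O(n^4)$ on $I^+\setminus I^-$, and $O(1)$ elsewhere. The first two sets have probabilities $O(n^{-2})$ and $O(n^{-3})$. Thus a small function satisfies $\|f\|^2\le Cn^5$.

Since $k(y)\le2q$ and $w\phi\le q$, we have
$$|\hat q/q|_\xi+|\hat q'/q|_\xi\le Cn,\qquad\big|1_{\{\alpha\ge n\}}\phi/q\big|_\xi^2\le n^2e^{-n^2/2}.\tag{18}$$
In particular, $|v|_\xi\le Cn^4$ and $\|v\|^2\le Cn^6$.

As $m\ge2n$, the set $\{|y|\le R\}$ lies in $\{\alpha\ge n\}$. The identity $k(y)/q-1=w(1-\phi/q)/(1-w)$ and (18) then give
$$\big|1_{\{|y|\le R\}}\{k(y)/q-1\}\big|_\xi\le Cn^{-2}.\tag{19}$$

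Next we describe $u-u_0$. It vanishes for $\alpha<n$. On $\{\alpha\ge n,\ |y|>R\}$ it is $O(n^6)$. That set has conditional probability at most $e^{-n^2/2}$, so it contributes $o(1)$ to $|u-u_0|_\xi$. On $\{|y|\le R\}$,
$$u-u_0=E\big\{[t_\xi+y/(n\omega)]-[t_\xi]\big\},\qquad t_\xi=\frac{m(\xi)-m(\xi_0)}{n\omega}.$$
Here $t_\xi=\xi-\xi_0$ on $I$. Outside $I^+$, the point $t_\xi$ is at distance at least $1/2$ from $[0,\ell n]$. Hence, for $|y|\le R$,
$$u-u_0=\begin{cases}Ey/(n\omega),&\xi\in I^-,\\ O(n^4),&\xi\in I^+\setminus I^-,\\ 0,&\xi\notin I^+.\end{cases}\tag{20}$$

*Step 4: the four terms of (17).* For $\xi\notin I^-$, the bounds required for $e_0$ and $e_1$ to be small follow from (18), (20) and $|u'|_\xi\le E\sqrt w\,1_I$. It remains to consider $\xi\in I^-$.

There $e_0=0$ for $\alpha<n$. For $|y|\le R$, equations (16) and (20) give
$$e_0=(1-\beta)\,n\omega y\left\{\frac{k(y)}{\bar\pi q}-\frac1{\bar\pi_0}\right\}.$$
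By (19) and $\bar\pi/\bar\pi_0=1+O(n^{-2})$, we obtain $|e_0|_\xi\le Cn^2$. So $e_0$ is small.

For $\xi\in I^-$ and $\alpha<n$,
$$e_1=\frac{\eta\beta}{w}\left(\frac1{\bar\pi_0}-\frac1{\bar\pi}\right)+\frac{\eta}{\bar\pi}=O(n^3).$$
For $\alpha\ge n$, we have $|e_1|=\eta|v|\le Cn^3(1+\phi/q)$. By (18), $e_1$ is also small.

For the third term, $|\Pi u'|\le Ew\,1_I$ gives $\|\Pi u'\|^2\le Cn^4$. By (12), $\|\theta\Pi u'\|_*^2\le Cn^5$.

For the fourth term, $\rho\le C/n+|q'|/q$ on $I^+$. By (13) and $\phi^2q^{-3/2}\le n^3\phi^{1/2}$,
$$\int v^2|q'|\,d\alpha\le Cn^7\int_{|y|\le R}\big(q^{1/2}+n^3\phi^{1/2}\big)\,d\alpha\le Cn^7.$$
Thus $\langle v,\rho v\rangle\le Cn^{-1}\|v\|^2+Cn^7n^{-2}\le Cn^5$. With (6) and (12), these four estimates prove the first part of (15).

Finally, $E\ell n=Mz_j(\eta)/\phi(x_j)$. The function $u$ takes values in $[0,E\ell n]$, and it equals $E\ell n\,1_{\{x>x_j\}}$ outside a set of probability $O(n^{-2})$. Since $\|v\|\le Cn^3$, the second part of (15) follows. ∎

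### B.4 Proof of Theorem 2

Propositions 5 and 6 apply along every convergent sequence of rates in $W$, and the limits are continuous in $\eta$. The convergence is therefore uniform on $W$. Since $n$ is real, $M=n^6$ takes all large values. By (13), $\Lambda=\pi(\rho)/2=O(1/n)$.

Call $c\eta/(\eta^2+\omega^2)$, with $c,\omega\in(0,\infty)$, an *atom*. By (4), each $z_j$ can be any atom.

*Part 1.* As $\langle x,\iota_j\rangle=\phi(x_j)$, the limit $\langle x,Tx\rangle=\sum_j\phi(x_j)z_j$ can be any finite sum of atoms. Discretizing $\mu$ in (1) shows that such sums approximate every member of $\mathcal R$ uniformly on $W$.

*Part 2.* A positive concave function on $(0,\infty)$ is the infimum of its supporting lines, which have non-negative slopes and intercepts. On a compact set, finitely many lines give a uniform approximation, and their coefficients can be perturbed to be positive. So every $F\in\mathcal C$ is uniformly approximated on $W$ by a maximum of atoms $A_1,\dots,A_d$.

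Let $\mathsf G$ be the Gram matrix of the vectors $\iota_j/\|\iota_j\|$, and let $\Phi$ be the normal distribution function. For $i<j$,
$$\mathsf G_{ij}^2=\frac{\Phi(x_i)\{1-\Phi(x_j)\}}{\{1-\Phi(x_i)\}\Phi(x_j)}.$$
Spreading out the $x_j$ makes $\|\mathsf G-I\|$ as small as we wish. Then choose $\ell_j$ and $\omega_j$ so that $z_j\|\iota_j\|^2/\phi(x_j)=A_j$.

With $A=\operatorname{diag}(A_j)$, the non-zero eigenvalues of $T$ are those of $A^{1/2}\mathsf GA^{1/2}$. Hence $\|T\|$ equals $\max_jA_j$ up to a relative error of at most $\|\mathsf G-I\|$.

*Part 3.* Apply Part 1 to each $A_j$, with the same $M$ and with tolerance small compared with $\varepsilon/d$. In the product sampler, each $(\xi_j,\alpha_j,\theta_j)$ evolves as the $j$th planar sampler. Thus $\tau_{\rm comp}$ is the maximum of the individual curves, and the bounce rates add. ∎

### B.5 Proof of Theorem 3

*Step 1: the sampler.* Choose $[\kappa_-,\kappa_+]\subset(0,\infty)$ containing $\{1/\eta:\eta\in W\}$ in its interior. Let $\mu$ be the probability density on this interval proportional to $1/\{\kappa F(1/\kappa)\}$. The hyperparameter is $\alpha=(a,\kappa)$. Under the target, the variables $\xi\sim N(0,s^2)$, $a\sim{\rm Uniform}(\mathbb R/\mathbb Z)$ and $\kappa\sim\mu$ are independent.

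Put $N=4\kappa_+$, and let $\ell$ and $s$ be large. The kernel $\mathcal Q$ does one of the following:

- with probability $\kappa/N$, it replaces $a$ by $a+N/\ell$;
- with probability $\kappa/\ell^2$, it redraws $a$;
- with probability $1/s$, it redraws $(a,\kappa)$;
- otherwise, it leaves $\alpha$ unchanged.

This kernel preserves the target. Let $\gamma_0\ge0$ be a smooth, even, non-zero function on $\mathbb R/\mathbb Z$ that vanishes on $[-1/4,1/4]$. The refreshment rate is
$$\gamma=\ell^{-1}\gamma_0(y)+\ell^{-2},\qquad y=\xi/\ell-a.$$
Thus $\Lambda=O(1/\ell+1/s)$.

*Step 2: a problem on the circle.* For $c>0$, define an operator on functions of $(y,\theta)$, with the uniform measure, by
$$A_{\ell,c}\,g=\theta\partial_yg+\frac{c\ell}{N}\{g(y-N/\ell)-g\}+\frac c\ell\Big(\int g\,dy-g\Big)+\Big(\gamma_0+\frac1\ell\Big)(J-I)g.$$
This is a bounded perturbation of $\theta\partial_y$. For centred $g$,
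$$-\langle g,A_{\ell,c}\,g\rangle\ge\ell^{-1}\min(c,2)\,\|g\|^2.\tag{21}$$
So there is a unique centred solution $g_c\in H^1$ of $-A_{\ell,c}\,g_c=\theta$, and it depends continuously on $c$. Put $D_\ell(c)=\langle\theta,g_c\rangle>0$.

We find the limit of $D_\ell(c)$ as $\ell\to\infty$, for $c\ne1$. Let $\sigma=c-1/c$ and
$$v(y)=\int_0^\infty\exp\Big\{-2\int_0^t\gamma_0(y-\sigma u)\,du\Big\}\,dt.$$
This function is smooth, positive and periodic, and it solves $\sigma\partial_yv+2\gamma_0v=1$. Hence $g^0=(1/c+\theta)v$ satisfies
$$(\theta-c)\partial_yg^0+\gamma_0(J-I)g^0=-\theta.$$
By Taylor's theorem, the centred function $e=A_{\ell,c}\,g^0+\theta$ is $O(1/\ell)$.

The reflection $\mathsf R:y\mapsto-y$ conjugates $A_{\ell,c}$ to its adjoint, so $\theta=-A_{\ell,c}^*\mathsf Rg^0+\mathsf Re$. Using (21), we obtain
$$D_\ell(c)=\langle\theta,g^0\rangle+\langle\mathsf Rg^0,e\rangle+\langle\mathsf Re,(-A_{\ell,c})^{-1}e\rangle=\int v\,dy+O(1/\ell),$$
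locally uniformly on $(0,\infty)\setminus\{1\}$.

On $[-1/4,1/4]$, the positive function $v$ has slope $1/\sigma$. Therefore $\int v\,dy\ge1/(8|\sigma|)$, which is not integrable at $c=1$.

Let $Z_\ell$ be the integral of $D_\ell$ over a compact interval in $(0,\infty)$ that contains all products $\eta\kappa$ with $\eta\in W$ and $\kappa\in[\kappa_-,\kappa_+]$. By Fatou's lemma, $Z_\ell\to\infty$. Outside any neighbourhood of $1$, the functions $D_\ell$ remain bounded on that interval. The probability densities $D_\ell/Z_\ell$ therefore concentrate at $1$. Define
$$\Delta(\eta)=\ell\int D_\ell(\eta\kappa)\,\mu(\kappa)\,d\kappa.$$
Substituting $c=\eta\kappa$ shows that, uniformly on $W$,
$$\frac{\Delta(\eta)}{\ell Z_\ell}\longrightarrow\frac{\mu(1/\eta)}{\eta}=\frac{\rm const}{F(\eta)}.$$
We now fix $\ell$ so large that $1/\Delta$ is a constant multiple of $F$ on $W$, up to a relative error small compared with $\varepsilon$.

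*Step 3: the limit $s\to\infty$.* We verify the conditions of Proposition 5, along any convergent sequence of rates in $W$, with
$$M=s^2,\qquad T\psi_i=\frac{\psi_i}{i\,\Delta(\eta)}\quad(i\ge1).$$
Constants may now depend on $\ell$. The complete redraws and the lower bound on $\gamma$ give $\|f-\Pi_0f\|^2\le Cs\,\mathcal E(f)$, which proves (a).

Since $q'=0$ and $\rho\le C+|x|/s$, equations (6), (8) and (9) give
$$\|e_h\|_*^2\le Cs^2\langle h,Th\rangle+2s\|h\|^2.$$
This proves (b).

For (c), let $G=\ell\,g_{\eta\kappa}(y,\theta)$ and $f=s^2\psi_i+s\dot\psi_iG$, where a dot denotes $d/dx$. The terms of order $s$ in $\mathcal Lf$ cancel, by the equation for $g_c$. What remains is
$$\mathcal Lf=\ddot\psi_i\,\theta G+\dot\psi_i\,\big\{(\theta x)^+(J-I)G+\eta(\Pi-I)G\big\}.$$
We have $\Pi_0(\theta G)=\Delta$ and $\Pi_0\{(\theta x)^+(J-I)G\}=-x\Delta$. Hence
$$\Pi_0\mathcal Lf=\Delta\,(\ddot\psi_i-x\dot\psi_i)=-i\Delta\psi_i.$$
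The function $\mathcal Lf+i\Delta\psi_i$ is bounded in $L^2$ and annihilated by $\Pi_0$. By the inequality used for (a), its squared dual norm is $O(s)=o(M)$. So $f/(i\Delta)$ satisfies (c) for $h=\psi_i$.

The reflection $(\xi,a)\mapsto(-\xi,-a)$ conjugates $\mathcal L$ to $\mathcal L^*$, preserves $\mathcal E$ and maps $\psi_i$ to $\pm\psi_i$. This gives (c) for $\mathcal L^*$.

Since $\|T\|=\langle x,Tx\rangle=1/\Delta$, each of the four quantities equals $\{1+o(1)\}\,s^2/\Delta(\eta)$, uniformly on $W$. As $s$ can be any large number, the theorem follows. ∎

### B.6 Proof of Theorem 4

The rate $\eta(r)$ is proportional to $r/(1-r)$. By Theorem 1 and (2),
$$\frac{{\rm eff}(r)}{{\rm eff}(r')}\ge\frac{1-r}{1-r'}\min\left\{\frac{\eta(r)}{\eta(r')},\frac{\eta(r')}{\eta(r)}\right\}=\Gamma(r,r').\tag{22}$$
Taking $r'$ to maximize ${\rm eff}$ proves $\mathcal G(\nu)\ge\min_{r'}\int\Gamma(r,r')\,\nu(dr)$.

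For the reverse inequality, fix $r'$ and let $\eta(\cdot)$ be the map corresponding to $\Lambda=1$. Apply Part 3 of Theorem 2 with $\varepsilon<1/2$, with $W=\eta([r_0,r_1])$, and with
$$F(\eta)=\max\{\eta/\eta(r'),\ \eta(r')/\eta\}\in\mathcal C.$$
Append to $\xi$ an independent standard normal coordinate $\xi_*$. Its bounce rate without refreshment is $\phi(0)<1/2$, so we can choose its constant refreshment rate $\gamma\in(0,1)$ to make $\Lambda=1$.

By (5), the Poisson equation for $\xi_*$ is solved by $u+\theta$, where $u'=|\xi_*|+2\gamma$. The autocorrelation time of $\xi_*$ is therefore $\mathbb E|\xi_*|+2\gamma\le3$ (see also Bierkens and Duncan, 2017). For large $M$ this does not affect $\tau_{\rm comp}$. As $\varepsilon\to0$, equality is approached in (22) uniformly in $r$. Since $\max{\rm eff}\ge{\rm eff}(r')$, the formula for $\mathcal G$ follows.

To maximize $\mathcal G$, introduce on $[r_0,r_1]$ the measure
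$$\nu_1(dr')=dr'/r'+(1-r_0)\,\delta_{r_0}+(1+r_1)\,\delta_{r_1}.$$
Split each of the following integrals at $r=r'$, and use $\frac{d}{dr}\{(1-r)^3/r\}=-(1-r)^2(2r+1)/r^2$. This gives
$$\int\Gamma(r,r')\,\nu_0(dr)=(1+r')+(1-r')=2,$$
$$\int\Gamma(r,r')\,\nu_1(dr')=(1-r)+(1+r)=2.$$
Both $\nu_0$ and $\nu_1$ have mass $Z=2+r_1-r_0+\log(r_1/r_0)$. The first identity shows that $\mathcal G(\nu_0/Z)=2/Z$. Averaging over $r'\sim\nu_1/Z$ and using the second shows that $\mathcal G(\nu)\le2/Z$ for every rule.

Finally, admit non-reversible updates. Given $\nu$ and $\delta>0$, choose $r'\in(r_0,r_1)$ with a neighbourhood of $\nu$-measure at most $\delta$. Choose a continuous $F\ge1$ with $F\{\eta(r')\}=1$ and with $F\{\eta(r)\}\ge1/\delta$ for $r$ outside that neighbourhood. Apply Theorem 3 with $\varepsilon=1/3$, and append a coordinate as above. The resulting sampler satisfies
$$\frac{\int{\rm eff}\,d\nu}{{\rm eff}(r')}\le\frac{4\delta}{1-r_1}.$$
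Since $\delta$ is arbitrary, the guarantee is zero. ∎
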